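\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{remark}{\smallskip\noindent{\bf Remark:}}{\smallskip}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\KDE{\mathrm{KDE}}
\def\Geo{\mathrm{Geo}}
\def\tr{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large Optimal Error of Kernel Density Estimation under Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel density estimate measures the average similarity between a query point and the points of a dataset. Releasing this function privately is a basic step in learning from sensitive data. For $n$ points in $\R^d$, the known $\eps$-differentially private mechanisms for the Gaussian kernel either have error of order $1/\sqrt{\eps n}$, or approach $1/(\eps n)$ at the cost of a factor exponential in $d$.

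In this paper, we show that the optimal error for data in the unit ball is of order $\min\{1/\sqrt{\eps n},\sqrt d/(\eps n)\}$ when $\eps n\ge1$. This holds for the Gaussian, exponential, and Laplacian kernels in every dimension, and we also find the optimal dependence on the failure probability. For data anywhere in $\R^d$, we obtain error $O(\sqrt{d\log 2d}/(\eps n))$. The extra logarithm is necessary for the Gaussian and Laplacian kernels once $n$ is large.

Our mechanisms run in expected polynomial time. They rest on a general observation: Gaussian noise gives pure differential privacy if, with very small probability, it is accompanied by large clusters of fictitious records.
\end{abstract}

\section{Introduction}
Many tasks in machine learning require comparing a new point with a reference dataset. Classification, anomaly detection, and the selection of public or synthetic examples that resemble a given corpus are all of this form. A standard tool for the comparison is the \emph{kernel density estimate}. Given a kernel $\kappa$ and a dataset $X=\{x_1,\dots,x_n\}\subset\R^d$, it is the function
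\[
\KDE_X(y)=\frac1n\sum_{i=1}^n\kappa(x_i,y).
\]
When $X$ is sensitive, one would like to publish a private approximation to this function once, and let anyone evaluate it any number of times. This is the \emph{function release} problem~\cite{HRW13,AR17,CS21,WNM23}. Its usual accuracy requirement is that each fixed query be answered within an additive error $\alpha$ with probability at least $1-\beta$.

Write $N=\eps n$ and $L=\log(1/\beta)$. Under pure $\eps$-differential privacy and for constant $\beta$, Wagner, Naamad, and Mishra~\cite{WNM23} gave two mechanisms for the Gaussian kernel. One has error $O(1/\sqrt N)$ in every dimension, and the other has error $(\log N)^{O(d)}/N$. The second guarantee stops being useful before $d$ reaches $\log N$. This leaves open whether the rate $1/\sqrt N$ is ever necessary, and whether a rate of $1/N$ must carry an exponential price in the dimension.

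In this paper, we answer both questions. For data and queries in the unit ball, we show that the optimal error is
\begin{equation}\label{eq:rate}
\Theta\left(\min\left\{1,\ \sqrt{\frac LN},\ \frac{\sqrt{L(d+L)}}{N}\right\}\right)
\end{equation}
for all $n$, $d$, $\eps\le1$, and $\beta\le1/3$ (Theorems~\ref{thm:ball} and~\ref{thm:balllower}). The constants are absolute, and the result covers the Gaussian, exponential, and Laplacian kernels. For constant $\beta$ and small $\alpha$, the number of records needed is therefore $\Theta(\min\{1/\alpha^2,\sqrt d/\alpha\}/\eps)$. The rate $1/\sqrt N$ is optimal when $d=\Omega(N)$, and can be beaten whenever $d=o(N)$.

The main tool is a new noise distribution. We add Gaussian noise, and we also add to the count of each possible record a large multiple of a geometric random variable that is almost always zero. The second kind of noise hides the insertion of a large cluster of identical records. A convexity property of Gaussian convolutions then transfers this protection to a single record. Since the geometric variables rarely differ from zero, they are cheap to sample and have almost no effect on accuracy.

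\paragraph{Unbounded Data.} We also treat data and queries that range over all of $\R^d$. By rescaling, this covers every bandwidth. For $\beta=1/3$ and $N\ge1$, we show that the optimal error $\alpha^\star$ for the Gaussian and Laplacian kernels satisfies
\begin{equation}\label{eq:rateRd}
c\,\frac{\sqrt{\min\{N,d\}+\min\{\log N,\,d\log d\}}}{N}\ \le\ \alpha^\star\ \le\ C\,\frac{\sqrt{\min\{N,\,d\log 2d\}}}{N}
\end{equation}
(Theorems~\ref{thm:Rd}, \ref{thm:balllower}, and~\ref{thm:Rdlower}). The upper bound does not depend on the diameter of the data, and it holds for the exponential kernel too. The two sides match when $N=O(d)$. They match again when $N\ge d^{\Omega(d)}$, where the optimal error is $\Theta(\sqrt{d\log2d}/N)$. Between these regimes they differ by a factor of at most $O(\sqrt{\log 2d})$, which we do not remove.

\subsection{Comparison with Related Work}
Hall, Rinaldo, and Wasserman~\cite{HRW13} release a kernel density estimate by adding a Gaussian process. Their error is $O(\sqrt{\log(1/\delta)}/N)$ in every dimension, but their guarantee is $(\eps,\delta)$-differential privacy with $\delta>0$. Under pure privacy, Ald\`a and Rubinstein~\cite{AR17} use Bernstein polynomials, at a cost exponential in $d$. Coleman and Shrivastava~\cite{CS21} obtain error $O(1/\sqrt N)$ for kernels given by locality sensitive hashing. The two mechanisms of~\cite{WNM23} add Laplace noise to random Fourier features~\cite{RR07} and to the coefficients of the fast Gauss transform. Backurs \emph{et al.}~\cite{BLMST24} improve the running time in high dimensions and treat further kernels, and Mahabadi, Silwal, and Wagner~\cite{MSW26} speed up the random feature mechanism again. To our knowledge, the two error bounds of~\cite{WNM23} have not been improved, and no lower bound beyond the elementary $\Omega(1/N)$ has been given for this problem. Our concern is the error, and we do not optimize the polynomial in the running time.

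For finite families of linear queries, nearly optimal mechanisms can be built from convex geometry~\cite{HT10,BDKT12}. Nikolov, Talwar, and Zhang~\cite{NTZ13} show that the optimal mean squared errors under pure and approximate privacy differ by factors polylogarithmic in the number of queries and the size of the universe. After discretization, this already suggests that a polynomial dependence on $d$ is possible here. These mechanisms lose logarithmic factors, however, and work with the whole universe, whose size is exponential in $d$. Another route is to convert approximate privacy to pure privacy by post-processing~\cite{LWMW25}. This needs $\log(1/\delta)$ to be comparable to the dimension of the output, which for $1/\alpha^2$ random features leads back to the rate $1/\sqrt N$. The scale of our noise does not depend on the dimension of the output.

Several ingredients of our proofs are known. Geometric noise is from~\cite{GRS09}, and sampling only the few visible coordinates of a huge noise vector is familiar from sparse histograms~\cite{CPST12}. Chaining was used for private query release in~\cite{BBNS19}. Our first lower bound ends with a packing argument~\cite{HT10}, and our second begins with a reduction to data-independent noise in the manner of~\cite{BDKT12}. Kasiviswanathan and Rudelson~\cite{KR15} bound the spectral norm of a kernel matrix through its diagonal and off-diagonal parts, and derive privacy lower bounds for kernel ridge regression coefficients. We use an estimate of that kind in Lemma~\ref{lem:overlap}.

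\section{Preliminaries}
\paragraph{Notation.} Logarithms are natural unless a base is shown. The letters $C,c$ stand for positive absolute constants that may differ between occurrences. We always assume $0<\eps\le1$ and $0<\beta\le1/3$, and we keep the abbreviations $N=\eps n$ and $L=\log(1/\beta)\ge1$. For a matrix $K$, we write $\|K\|_{\rm op}$ for its spectral norm and $K^{\circ\ell}$ for its entrywise $\ell$th power. The standard basis vectors are $e_1,e_2,\dots$. Running times are measured in the real arithmetic model, with exact samples from standard one-dimensional distributions.

\subsection{Background on Kernels}
We consider three kernels, each with an associated norm $\|\cdot\|_q$.
\begin{enumerate}
\item {\bf Gaussian Kernel}: $\kappa(x,y)=\exp(-\|x-y\|_2^2)$, with $q=2$.
\item {\bf Exponential Kernel}: $\kappa(x,y)=\exp(-\|x-y\|_2)$, with $q=2$.
\item {\bf Laplacian Kernel}: $\kappa(x,y)=\exp(-\|x-y\|_1)$, with $q=1$.
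\end{enumerate}
Let $B^d$ be the unit ball of the associated norm. Each kernel is $1$-Lipschitz in each argument for this norm, and satisfies $\kappa(x,y)\le2\exp(-\|x-y\|_q)$. Its kernel matrix on distinct points is positive definite.

In each case $\kappa(x,y)=\E\cos\ip{\omega}{x-y}$, where $\omega$ is respectively an $N(0,2I)$ vector, a multivariate Cauchy vector, or a vector of independent Cauchy variables. Given independent copies $\omega_1,\dots,\omega_D$, the \emph{random Fourier feature map}~\cite{RR07} is
\[
\phi(x)=D^{-1/2}\big(\cos\ip{\omega_k}{x},\ \sin\ip{\omega_k}{x}\big)_{k\le D}\in\R^{2D}.
\]
It satisfies $\|\phi(x)\|_2=1$ and $\ip{\phi(x)}{\phi(y)}=\frac1D\sum_k\cos\ip{\omega_k}{x-y}$.

\subsection{Background on Differential Privacy}
A dataset is a multiset of $n$ points of a domain $\Omega$, where $n$ is public. Two datasets are \emph{neighbors} if one is obtained from the other by replacing one point.

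\begin{definition}[Pure Differential Privacy~\cite{DMNS06}]
For random objects $Y,Y'$, write $Y\approx_bY'$ if $e^{-b}\Pr[Y'\in A]\le\Pr[Y\in A]\le e^b\Pr[Y'\in A]$ for every measurable $A$. A mechanism $\mathcal M$ is $\eps$-differentially private if $\mathcal M(X)\approx_\eps\mathcal M(X')$ for all neighbors $X,X'$.
\end{definition}

If $X$ and $X'$ differ in $t$ points, then $\mathcal M(X)\approx_{t\eps}\mathcal M(X')$. The outputs of $r$ independent runs are together $r\eps$-differentially private.

\begin{definition}[Error of Function Release]
A mechanism that outputs a function $F:\Omega\to\R$ is $(\alpha,\beta)$-accurate if $\Pr[|F(y)-\KDE_X(y)|>\alpha]\le\beta$ for every dataset $X$ and every $y\in\Omega$. We write $\alpha^\star(\Omega,\beta)$ for the infimum of those $\alpha$ for which an $\eps$-differentially private, $(\alpha,\beta)$-accurate mechanism exists.
\end{definition}

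Let $\Geo(b)$ be the distribution on $\Z$ with probabilities proportional to $e^{-b|k|}$. If $\xi\sim\Geo(b)$, then $\xi+1\approx_b\xi$ and $\Pr[|\xi|\ge k]\le2e^{-bk}$ for integers $k\ge1$. For $b\ge1$ we also have $\E|\xi|\le4e^{-b}$.

Finally, we need two standard facts about the orthonormal Hermite polynomials $H_0=1$, $H_1(t)=t$, $H_2,\dots$ of the standard Gaussian measure.

\begin{claim}[see~{\cite[Chapter 11]{OD14}}]\label{claim:hermite}
Let $G,G'$ be jointly Gaussian standard normal variables with correlation $\rho$. Then $\E[H_\ell(G)H_\ell(G')]=\rho^\ell$. For every real $M$, we have $e^{MG-M^2/2}=\sum_{\ell\ge0}M^\ell H_\ell(G)/\sqrt{\ell!}$, with convergence in mean square.
\end{claim}

\section{Pure Privacy with Nearly Gaussian Noise}
In this section, we construct the noise distribution. Nothing here is specific to kernels. The first lemma says that if a random vector hides one long shift, then after Gaussian smoothing it hides every shorter shift in the same direction, at a proportionally smaller cost. We use it for both upper and lower bounds.

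\begin{lemma}\label{lem:interp}
Let $\Xi$ be a random vector in $\R^p$ such that $\Xi+sv\approx_b\Xi$, where $v\in\R^p$ and $s>0$. Let $f$ be the density of $\Xi+\sigma g$, where $\sigma>0$ and $g\sim N(0,I_p)$ is independent of $\Xi$. Then for all $z\in\R^p$ and $0\le t\le s$,
\[
|\log f(z+tv)-\log f(z)|\le t\left(\frac bs+\frac{s\|v\|_2^2}{2\sigma^2}\right).
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be the density of $\sigma g$, so that $f(z)=\E\,\gamma(z-\Xi)$. The hypothesis gives $f(z\pm sv)\le e^bf(z)$ for every $z$. Define
\[
\psi(t)=\log f(z+tv)+\frac{t^2\|v\|_2^2}{2\sigma^2}=\log\E\left[\gamma(z-\Xi)\exp\left(-\frac{t\ip{v}{z-\Xi}}{\sigma^2}\right)\right].
\]
By H\"older's inequality, $\psi$ is convex. Hence
\[
\log f(z+tv)-\log f(z)\le\psi(t)-\psi(0)\le\frac ts\big(\psi(s)-\psi(0)\big)\le\frac ts\left(b+\frac{s^2\|v\|_2^2}{2\sigma^2}\right).
\]
The same argument at the point $z+tv$, with $-v$ in place of $v$, gives the opposite inequality.
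\end{proof}

We now apply the lemma to sums of feature vectors. To avoid logarithmic losses later, we allow each feature vector to be split into pieces of different sizes.

\begin{theorem}\label{thm:noise}
For $0\le j\le J$, let $(v_{j,a})_{a\in\Gamma_j}$ be a finite family of vectors in $\R^p$ of Euclidean norm at most $r_j$, where $r_j>0$, and let $b_j\ge1$. Let $\Phi:\Omega\to\R^p$ be such that every $\Phi(x)$ is a sum of one vector from each family. Define
\begin{equation}\label{eq:noise}
\sigma=\frac2\eps\sum_{j=0}^Jr_j\sqrt{2b_j},\qquad s_j=\frac{\sigma\sqrt{2b_j}}{r_j},\qquad Z=\sigma g+\sum_{j=0}^J\sum_{a\in\Gamma_j}s_j\,\xi_{j,a}\,v_{j,a},
\end{equation}
where $g\sim N(0,I_p)$ and the $\xi_{j,a}\sim\Geo(b_j)$ are independent. Then:
\begin{enumerate}
\item[a)] $Z+\Phi(x)\approx_{\eps/2}Z$ for every $x\in\Omega$. Consequently, $\sum_i\Phi(x_i)+Z$ is $\eps$-differentially private.
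\item[b)] The expected number of nonzero $\xi_{j,a}$, and hence $\Pr[Z\ne\sigma g]$, is at most $2\sum_j|\Gamma_j|e^{-b_j}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Xi=Z-\sigma g$, and let $f$ be the density of $Z$. Since $\xi_{j,a}+1\approx_{b_j}\xi_{j,a}$, we have $\Xi+s_jv_{j,a}\approx_{b_j}\Xi$. Also $s_j\ge4b_j/\eps\ge1$. Lemma~\ref{lem:interp} with $t=1$ gives, for every $z$,
\[
|\log f(z+v_{j,a})-\log f(z)|\le\frac{b_j}{s_j}+\frac{s_jr_j^2}{2\sigma^2}=\frac{r_j\sqrt{2b_j}}{\sigma}.
\]
Adding the pieces of $\Phi(x)$ one at a time therefore changes $\log f$ by at most $\eps/2$. Replacing a record subtracts one vector $\Phi(x)$ and adds another, which proves Part a). Part b) follows from $\Pr[\xi_{j,a}\ne0]\le2e^{-b_j}$.
\end{proof}

\begin{remark}
Suppose that $\Omega$ is finite and $\|\Phi(x)\|_2\le1$, and let $0<\delta\le1/2$. Taking a single family gives an $\eps$-differentially private mechanism whose noise is within total variation distance $\delta$ of $N(0,\sigma^2I_p)$, where $\sigma=(2/\eps)\sqrt{2\log(2|\Omega|/\delta)}$. Here $\delta$ affects only the accuracy. The rare non-Gaussian outcomes are essential for privacy, and an implementation must not discard them.
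\end{remark}

\section{Application: Privately Releasing Kernel Density Estimates}
We apply Theorem~\ref{thm:noise} to random Fourier features, split along a sequence of grids. In the following construction, $\Omega$ is either the ball $B^d$ or a cube $[0,\Delta)^d$.

\paragraph{Grids and Features.} Let $J=\lceil\log_2n\rceil$ and $D=\lceil Cn^2\log(2n/\beta)\rceil$, with $C$ sufficiently large. For $0\le j\le J$, let
\[
\Gamma_j=\Omega\cap2^{-j}d^{-1/q}\,\Z^d,\qquad r_j=2\cdot2^{-j/2}.
\]
For $x\in\Omega$, let $[x]_j\in\Gamma_j$ be obtained by rounding every coordinate toward zero. Then $\|x-[x]_j\|_q\le2^{-j}$. For $j\ge1$, the \emph{parent} of $a\in\Gamma_j$ is $a'=[a]_{j-1}$. It satisfies $\|a-a'\|_q\le2^{-j}$, and the parent of $[x]_j$ is $[x]_{j-1}$.

Set $v_{0,a}=\phi(a)$. For $j\ge1$, let $v_{j,a}$ be the vector $\phi(a)-\phi(a')$, scaled down to length $r_j$ if it is longer than that. Finally, let
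\[
\Phi(x)=\sum_{j=0}^Jv_{j,[x]_j}.
\]
Because of the scaling, Theorem~\ref{thm:noise} applies for every value of the random frequencies. Algorithm~\ref{alg:kde} is therefore $\eps$-differentially private for any choice of $b_0,\dots,b_J\ge1$.

\begin{algorithm}[h]
\caption{Private Release of a Kernel Density Estimate}\label{alg:kde}
\textbf{Input:} Points $x_1,\dots,x_n\in\Omega$ and parameters $\eps,\beta,b_0,\dots,b_J$.
\begin{algorithmic}[1]
\STATE Draw the frequencies $\omega_1,\dots,\omega_D$, which define $\phi$ and $\Phi$.
\STATE Draw $Z$ as in~\eqref{eq:noise}, and set $S=\sum_i\Phi(x_i)+Z$.
\STATE \textbf{Return} $S$ and the frequencies. They describe the function $F(y)=\ip{S}{\phi(y)}/n$.
\end{algorithmic}
\end{algorithm}

The grids are exponentially large, but only the nonzero $\xi_{j,a}$ have to be generated. Order $\Gamma_j$ lexicographically. The gaps between successive nonzero positions are independent one-sided geometric variables, so we can jump from each such position to the next. For the cube, a position is converted to a grid point by reading off its digits. For the ball, grid points correspond to integer vectors $k$ with $\sum_i|k_i|^q\le d2^{jq}\le4dn^2$. Dynamic programming over the coordinates and the remaining budget counts these vectors, and finds the one at a given position, in polynomial time. Thus the expected running time is polynomial in $n$, $d$, and $L$ whenever the bound in Theorem~\ref{thm:noise}b) is.

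\begin{lemma}\label{lem:features}
Fix at most $n$ points $x_i\in\Omega$ and a query $y\in\Omega$. With probability at least $1-\beta/3$ over the frequencies,
\[
\Big|\sum_i\ip{\Phi(x_i)}{\phi(y)}-\sum_i\kappa(x_i,y)\Big|\le2.
\]
\end{lemma}
\begin{proof}
Let $a\in\Gamma_j$ with $j\ge1$. The quantity $\|\phi(a)-\phi(a')\|_2^2$ is an average of $D$ independent variables in $[0,4]$, with mean $2-2\kappa(a,a')\le2^{1-j}$. To exceed $r_j^2$, it must exceed its mean by $2^{1-j}\ge1/n$. By Hoeffding's inequality, this has probability at most $\exp(-D/(8n^2))$. The given points use at most $nJ\le n^2$ such differences, so with probability at least $1-\beta/6$ none of them is scaled down. The sums then telescope to $\Phi(x_i)=\phi([x_i]_J)$.

Next, $\sum_i\ip{\phi([x_i]_J)}{\phi(y)}$ is an average of $D$ independent variables in $[-n,n]$. With probability at least $1-\beta/6$, it is within $1$ of its mean $\sum_i\kappa([x_i]_J,y)$. By the Lipschitz property, this mean is within $n2^{-J}\le1$ of $\sum_i\kappa(x_i,y)$.
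\end{proof}

\paragraph{Data in the Unit Ball.} Here we can choose the $b_j$ so large that, with high probability, the noise is exactly Gaussian.

\begin{theorem}\label{thm:ball}
For each of the three kernels,
\[
\alpha^\star(B^d,\beta)\le C\min\left\{1,\ \sqrt{L/N},\ \sqrt{L(d+L)}/N\right\}.
\]
The bound is attained in expected time polynomial in $n$, $d$, and $L$. The first two terms are also upper bounds on $\R^d$.
\end{theorem}
\begin{proof}
The first term is attained by $F=0$. The second comes from the random feature mechanism of~\cite{WNM23}, whose analysis we include for completeness. Assume $L\le N$, and use $\lceil N\rceil$ frequencies. Then $\|\phi(x)\|_1\le2\sqrt N$, so adding independent Laplace noise of scale $4\sqrt N/\eps$ to the coordinates of $\sum_i\phi(x_i)$ is $\eps$-differentially private~\cite{DMNS06}. By Hoeffding's inequality, the features cause an error of at most $C\sqrt{L/N}$ in $F(y)$ with probability at least $1-\beta/2$. Since $\|\phi(y)\|_2=1$ and $\|\phi(y)\|_\infty\le N^{-1/2}$, Bernstein's inequality bounds the effect of the noise by $C(\sqrt{L/N}+L/N)$ with the same probability.

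For the third term, run Algorithm~\ref{alg:kde} with $b_j=\log|\Gamma_j|+j+L+3$. The cubes of side $2^{-j}d^{-1/q}$ centered at the points of $\Gamma_j$ have disjoint interiors and lie in $2B^d$. As $\operatorname{vol}(B^d)\le(Cd^{-1/q})^d$, this gives $|\Gamma_j|\le(C2^j)^d$. Consequently,
\[
\sigma\le\frac C\eps\sum_{j\ge0}2^{-j/2}\sqrt{d(j+1)+L}\le\frac{C\sqrt{d+L}}{\eps}.
\]
The bound in Theorem~\ref{thm:noise}b) is at most $2\beta\sum_je^{-j-3}\le\beta/3$. This gives the running time, and shows that $Z=\sigma g$ with probability at least $1-\beta/3$. The variable $\ip{g}{\phi(y)}$ is standard normal, so its absolute value is at most $C\sqrt L$ with probability at least $1-\beta/3$. Together with Lemma~\ref{lem:features}, we get $|F(y)-\KDE_X(y)|\le(2+C\sigma\sqrt L)/n$ with probability at least $1-\beta$.
\end{proof}

\paragraph{Data in All of $\R^d$.} We cut the space into large cubes, hash the cubes into buckets, and run Algorithm~\ref{alg:kde} in every bucket. The side of a cube has to grow with $n$. To keep $n$ out of the noise scale, we now allow fictitious clusters to occur, and show that they are too sparse to disturb a fixed query.

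\begin{theorem}\label{thm:Rd}
For each of the three kernels, $\alpha^\star(\R^d,1/3)\le C\sqrt{\min\{N,d\log2d\}}/N$. The bound is attained in expected time polynomial in $n$ and $d$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:ball}, it is enough to obtain error $C\sqrt{d\log2d}/N$. Let $R=\lceil\log2n\rceil$ and $\Delta=100dR$. Draw $\tau$ uniformly from $[0,\Delta)^d$ and $\theta$ uniformly from $[0,1)^d$, and publish both. Every $x\in\R^d$ can be written uniquely as $x+\tau=\Delta z(x)+\bar x$, with \emph{cell} $z(x)\in\Z^d$ and \emph{offset} $\bar x\in\Omega=[0,\Delta)^d$. Divide $[0,1)$ into $100n$ equal intervals, called buckets, and send $x$ to the bucket containing $\ip{\theta}{z(x)}\bmod1$.

For every bucket, including the empty ones, release the vector $S$ of Algorithm~\ref{alg:kde} for the offsets of its points. Use common frequencies, independent noise, the values of $J$ and $D$ given by the total size $n$ and $\beta=1/10$, and
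\[
b_j=C_1d\,(j+\log2d)
\]
for a large constant $C_1$. Then $\sigma\le C\sqrt{d\log2d}/\eps$. A query $y$ is answered by $\ip{S}{\phi(\bar y)}/n$, where $S$ belongs to the bucket of $y$. Replacing a record subtracts one vector $\Phi(\bar x)$ from some bucket and adds one to some bucket, so Theorem~\ref{thm:noise}a) gives $\eps$-differential privacy.

Fix $X$ and $y$. Except with probability $2dR/\Delta=0.02$, every coordinate of $\bar y$ lies in $[R,\Delta-R]$. In that case the points outside the cell of $y$ contribute at most $2ne^{-R}\le1$ to $n\KDE_X(y)$. If $z(x)\ne z(y)$, then $\ip{\theta}{z(x)-z(y)}\bmod1$ is uniform, so $x$ and $y$ share a bucket with probability at most $2/(100n)$. Hence, except with a further probability $0.02$, the bucket of $y$ contains exactly the data points in its cell. For these points $\kappa(\bar x,\bar y)=\kappa(x,y)$. By Lemma~\ref{lem:features}, with probability at least $0.9$,
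\begin{equation}\label{eq:bucket}
n\,|F(y)-\KDE_X(y)|\le3+|\ip{Z}{\phi(\bar y)}|.
\end{equation}

It remains to bound the effect of $\Xi=Z-\sigma g$. Condition on $\tau$ and $\theta$. The variable $\ip{\phi(a)}{\phi(\bar y)}$ has mean $\kappa(a,\bar y)$ and variance at most $1/D\le1/n^2$. Using the decay of the kernel, the bound $\|a-a'\|_q\le1$, and $\|\cdot\|_q\ge\|\cdot\|_1/d$, we obtain
\[
\E|\ip{v_{j,a}}{\phi(\bar y)}|\le8\exp(-\|a-\bar y\|_1/d)+2/n.
\]
The mesh of $\Gamma_j$ is at least $2^{-j}/d$. Summing geometric series one coordinate at a time gives
\[
\sum_{a\in\Gamma_j}\exp(-\|a-\bar y\|_1/d)\le(4d^22^j)^d.
\]
Moreover $R^d\le d!\,e^R\le6nd^d$, so
\begin{equation}\label{eq:count}
|\Gamma_j|\le(2\Delta d2^j)^d\le n\,(Cd^32^j)^d.
\end{equation}
It follows that $\sum_{a\in\Gamma_j}\E|\ip{v_{j,a}}{\phi(\bar y)}|\le(Cd^32^j)^d$, with $C$ independent of $C_1$. The $\xi_{j,a}$ are independent of the frequencies, and therefore
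\[
\E|\ip{\Xi}{\phi(\bar y)}|\le\sum_j\frac{\sigma\sqrt{2b_j}}{r_j}\cdot4e^{-b_j}\,(Cd^32^j)^d\le\sigma
\]
if $C_1$ is large enough. Thus $\E|\ip{Z}{\phi(\bar y)}|\le2\sigma$. By Markov's inequality and~\eqref{eq:bucket}, the error is at most $(3+20\sigma)/n$ with probability at least $0.8$. Finally, \eqref{eq:count} and Theorem~\ref{thm:noise}b) show that each bucket has $O(n)$ nonzero geometric variables in expectation, which gives the running time.
\end{proof}

\section{Lower Bounds on the Error}
In this section, we prove lower bounds that hold for all $\eps$-differentially private mechanisms, regardless of their running time or the form of their output.

\paragraph{Data in the Unit Ball.} We hide a cluster at one of exponentially many nearly orthogonal locations, and reconstruct its location from the released function. The attack tests each candidate location on queries that are slightly biased toward it. A smaller failure probability $\beta$ permits a larger bias, and this is the source of the factor $\sqrt L$.

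\begin{theorem}\label{thm:balllower}
For each of the three kernels,
\[
\alpha^\star(B^d,\beta)\ge c\min\left\{1,\ \sqrt{L/N},\ \sqrt{L(d+L)}/N\right\}.
\]
\end{theorem}
\begin{proof}
Fix an $\eps$-differentially private, $(\alpha,\beta)$-accurate mechanism. We first show that
\begin{equation}\label{eq:easy}
\alpha\ge c\min\{1,L/N\}.
\end{equation}
Let $t=\min\{n,\lceil L/\eps\rceil\}$. For $i=0,\dots,5$, let $X_i$ consist of $t$ copies of $(i/5)e_1$ and $n-t$ copies of the origin. The six values $\KDE_{X_i}(0)$ are $ct/n$-separated. If $2\alpha$ is smaller than this separation, the intervals of radius $\alpha$ around them are disjoint. On input $X_0$, the value $F(0)$ falls into each of the five wrong intervals with probability at least $e^{-\eps t}(1-\beta)\ge2\beta/(3e)$. The total exceeds $\beta$, a contradiction. This proves~\eqref{eq:easy}.

Let $m=\lfloor\min\{d,N\}\rfloor$, and let $C_2$ be a large constant. If $m<C_2L$, then~\eqref{eq:easy} implies the theorem. Assume $m\ge C_2L$. It now suffices to prove $\alpha\ge c\sqrt{Lm}/N$. For odd $r$, the pointwise median of $r$ independent runs has failure probability at most $(4\beta(1-\beta))^{r/2}\le\beta^{r/20}$. Choosing a suitable absolute constant $r$, we obtain an $r\eps$-differentially private mechanism that is $(\alpha,e^{-256L})$-accurate. Let $F$ denote its output.

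Identify $u\in\{\pm1\}^m$ with the point $m^{-1/q}u\in B^d$, padded with zeros. On these points $\kappa(u,y)=k(\ip uy/m)$, where $\ip uy$ is the inner product of the sign vectors and $k(s)$ is $e^{-2+2s}$, $e^{-\sqrt{2-2s}}$, or $e^{-1+s}$. In each case $k'\ge c$ on $(-1,1)$. Two independent uniform sign vectors have inner product above $m/4$ with probability at most $e^{-m/32}$. By a union bound, there is a set $\mathcal C$ of $\lfloor e^{m/64}\rfloor$ sign vectors whose pairwise inner products are at most $m/4$.

Now set $t=\lfloor m/(128r\eps)\rfloor$, so that $1\le t\le n$. For $u\in\mathcal C$, let $X_u$ consist of $t$ copies of $u$ and $n-t$ copies of the origin. For $y\in\{\pm1\}^m$,
\[
\KDE_{X_u}(y)=\Psi(\ip uy/m),\qquad\text{where }\Psi(s)=\frac tn\,k(s)+\Big(1-\frac tn\Big)e^{-1}.
\]
Let $\rho=\sqrt{128L/m}\le1$. Suppose, for a contradiction, that
\begin{equation}\label{eq:suppose}
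2\alpha<\Psi(3\rho/4)-\Psi(\rho/2).
\end{equation}
Let $T$ be the set of sign vectors $y$ with $F(y)>\frac12(\Psi(3\rho/4)+\Psi(\rho/2))$. For $w\in\mathcal C$, let $P_w$ be the product distribution on $\{\pm1\}^m$ with mean $\rho w$. The attack outputs a $w$ that maximizes $P_w(T)$.

Consider the input $X_u$, and let $\mathcal B$ be the set of sign vectors on which $F$ errs by more than $\alpha$. With probability at least $1/2$, the uniform measure of $\mathcal B$ is at most $2e^{-256L}$. The density of $P_w$ with respect to the uniform measure has second moment $(1+\rho^2)^m\le e^{128L}$. On this event, the Cauchy--Schwarz inequality gives $P_w(\mathcal B)\le\sqrt2e^{-64L}\le1/8$ for all $w$ at once.

Under $P_w$, the variable $\ip uy/m$ has mean $\rho\ip uw/m$ and variance at most $1/m$. It is within $\rho/4$ of its mean with probability at least $1-16/(\rho^2m)\ge7/8$. By~\eqref{eq:suppose}, we get $P_u(T)\ge3/4$, and $P_w(T)\le1/4$ for every $w\ne u$. The attack therefore recovers $u$ with probability at least $1/2$.

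On the dataset with all points at the origin, the attack must then output each $u\in\mathcal C$ with probability at least $e^{-r\eps t}/2\ge e^{-m/128}/2$. These probabilities add up to more than $1$ when $C_2$ is large. Hence~\eqref{eq:suppose} is false, and $\alpha\ge c\rho t/n\ge c\sqrt{Lm}/N$.
\end{proof}

\paragraph{Data in All of $\R^d$.} Theorem~\ref{thm:balllower} applies to $\R^d$ as well, but the additional factor $\sqrt{\log d}$ needs a different argument. We add a Gaussian vector $G$, whose covariance is a kernel matrix $K$, to the error of the mechanism, and study the best estimate of $G$ from the sum. Privacy makes this estimate bounded, while accuracy makes it correlated with $G$. A bounded estimate cannot follow the high peaks of $G$, so it must also correlate with higher Hermite polynomials of $G$. These have covariances $K^{\circ\ell}$, and we show that they occupy almost different directions from $K$.

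The next lemma is the one-dimensional form of this last statement. The quantity $f_\ell$ in it is known as the fidelity of the two matrices~\cite{Wat18}, although we need only its definition.

\begin{lemma}\label{lem:overlap}
Let $\kappa$ be the Gaussian or Laplacian kernel on $\R$. For an integer $W\ge2$, let $K_1$ be its kernel matrix on $\{1/W,2/W,\dots,1\}$. For $\ell\ge2$, put $A=K_1/W$, $B=K_1^{\circ\ell}/W$, and
\[
f_\ell=\inf_{Q\succ0}\sqrt{\tr(AQ)\tr(BQ^{-1})}.
\]
Then $f_\ell\le\min\{\ell,W\}^{-c_0}$ for an absolute constant $c_0\in(0,1]$.
\end{lemma}
\begin{proof}
Both matrices are positive semidefinite with trace $1$. Let $P$ be an orthogonal projection, and write $a=\tr(AP)$ and $b=\tr(BP)$. Taking $Q=P+\lambda(I-P)$ and optimizing over $\lambda>0$ gives
\begin{equation}\label{eq:two}
f_\ell\le\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\min\left\{\sqrt{1-(a-b)^2},\ \sqrt b+\sqrt{1-a}\right\}.
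\end{equation}
First let $P$ project onto the constant vectors. Then $a-b$ is the average of $\kappa-\kappa^\ell\ge\kappa(1-\kappa)$ over all pairs of points. At least a quarter of the pairs are at a distance between $1/4$ and $1$. Hence $a-b\ge c$, and $f_\ell\le1-c$.

Next let $u=\min\{\ell,W\}$ and $r=\lceil u^{1/4}\rceil$. Divide $(0,1]$ into $r$ equal intervals, and let $P$ project onto the vectors that are constant on each of them. Within an interval $\kappa\ge1-1/r$, so $a\ge1-1/r$. To bound $b$, separate the diagonal of $B$ from the rest, and bound the off-diagonal part by its largest row sum:
\[
\|B\|_{\rm op}\le\frac1W+2\int_0^\infty\kappa(0,t)^\ell\,dt\le\frac1W+\frac2{\sqrt\ell}\le\frac3{\sqrt u}.
\]
Since $P$ has rank at most $r$, we get $b\le6u^{-1/4}$. Now~\eqref{eq:two} gives $f_\ell\le4u^{-1/8}$. The lemma follows by using this estimate for large $u$ and the previous one for bounded $u$.
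\end{proof}

\begin{theorem}\label{thm:Rdlower}
For the Gaussian and Laplacian kernels and $N\ge1$,
\[
\alpha^\star(\R^d,1/3)\ge c\sqrt{\min\{\log N,\,d\log d\}}/N.
\]
\end{theorem}
\begin{proof}
If $d$ is bounded by a constant or $N<4^d$, the statement follows from Theorem~\ref{thm:balllower}. Assume that $d$ is large and $N\ge4^d$, and put $W=\min\{d,\lfloor N^{1/(2d)}\rfloor\}\ge2$. Then $d\log W\ge\frac14\min\{\log N,d\log d\}$. Fix an $\eps$-differentially private, $(\alpha,1/3)$-accurate mechanism. We will show that $\alpha N\ge c\sqrt{d\log W}$.

Let $y_1,\dots,y_U$ be the points of $\{1/W,\dots,1\}^d$, so that $U=W^d\le\sqrt N$. Both kernels are products over the coordinates, so the kernel matrix on these points is $K=K_1^{\otimes d}$.

\emph{Step 1: Noise that does not depend on the data.} Let $k=\lceil\log(12U)/\eps\rceil$. As $N$ is large, $2kU\le n$. For $h\in\Z^U$, form a dataset $X(h)$ as follows. Clip each $h_i$ to $[0,2k]$ and take that many copies of $y_i$. Fill up to size $n$ with copies of a fixed point so distant that its kernel value with every $y_i$ is at most $1/n$. The datasets $X(h)$ and $X(h+e_i)$ are equal or neighbors.

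Let $F_h\in\R^U$ list the values at $y_1,\dots,y_U$ of the function released on $X(h)$. Draw $h$ with independent coordinates $h_i-k\sim\Geo(\eps)$, call its distribution $\pi$, and define
\[
Z=nF_h-Kh,\qquad\sigma=n\alpha+1.
\]
Clipping occurs with probability at most $2Ue^{-\eps k}\le1/6$. By accuracy,
\begin{equation}\label{eq:Zsmall}
\Pr[|Z_i|\le\sigma]\ge1/2\qquad\text{for every }i.
\end{equation}
For every measurable $\mathcal A\subseteq\R^U$, a change of the summation index gives
\[
\Pr[Z+Ke_i\in\mathcal A]=\sum_h\pi(h+e_i)\Pr[nF_{h+e_i}-Kh\in\mathcal A].
\]
Replacing $h+e_i$ by $h$ changes each of the two factors by at most a factor $e^\eps$. Hence $Z+Ke_i\approx_{2\eps}Z$.

\emph{Step 2: A bounded estimate of a Gaussian vector.} Let $g\sim N(0,I_U)$ be independent of $Z$, and define
\[
G=K^{1/2}g,\qquad Y=Z+\sigma G,\qquad\widehat G=\E[G\mid Y].
\]
Let $f$ be the density of $K^{-1/2}Y=K^{-1/2}Z+\sigma g$, and let $v_i=K^{1/2}e_i$, which is a unit vector. By Step 1, $K^{-1/2}Z+v_i\approx_{2\eps}K^{-1/2}Z$. Lemma~\ref{lem:interp}, with $s=1$ and $t\to0$, gives $|\ip{\nabla\log f}{v_i}|\le2\eps+1/(2\sigma^2)$ everywhere. Differentiating the Gaussian convolution gives Tweedie's formula, $\E[g\mid K^{-1/2}Y=z]=-\sigma\nabla\log f(z)$. Since $G_i=\ip{v_i}{g}$ and $\sigma\ge1$, we conclude that almost surely
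\begin{equation}\label{eq:bounded}
|\widehat G_i|\le2\eps\sigma+1/2.
\end{equation}

Let $\varphi$ be the standard normal density. For every real $t$, we have $\E[G_i\operatorname{sign}(t+G_i)]=2\varphi(t)$. By independence and~\eqref{eq:Zsmall},
\[
\E|\widehat G_i|\ge\E[\widehat G_i\operatorname{sign}(Y_i)]=\E[G_i\operatorname{sign}(Y_i)]=2\,\E\,\varphi(Z_i/\sigma)\ge\varphi(1).
\]
It follows that
\begin{equation}\label{eq:corr}
\E[\widehat G_iG_i]=\E[\widehat G_i^2]\ge\varphi(1)^2\ge1/20.
\end{equation}

\emph{Step 3: The higher Hermite terms are small.} Let $H_\ell(G)$ be the vector with coordinates $H_\ell(G_i)$. By Claim~\ref{claim:hermite}, its second moment matrix is $K^{\circ\ell}=(K_1^{\circ\ell})^{\otimes d}$. By Jensen's inequality, $\E[\widehat G\widehat G^\top]\preceq K$. For any positive definite $W\times W$ matrix $Q$, the Cauchy--Schwarz inequality gives
\[
\frac1U\big|\E\ip{\widehat G}{H_\ell(G)}\big|\le\frac1U\sqrt{\tr\big(KQ^{\otimes d}\big)\tr\big(K^{\circ\ell}(Q^{-1})^{\otimes d}\big)}=\big(\tr(AQ)\tr(BQ^{-1})\big)^{d/2},
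\]
with $A,B$ as in Lemma~\ref{lem:overlap}. For $\ell\ge2$, the left side is therefore at most $\min\{\ell,W\}^{-c_0d}$.

\emph{Step 4: Testing at the peaks.} Set $M=\sqrt{(c_0/2)\,d\log W}$, so that $M\le d$. The weight $e^{MG_i-M^2/2}$ is nonnegative and has mean $1$. We use~\eqref{eq:bounded}, expand the weight by Claim~\ref{claim:hermite}, and then apply $\E\widehat G=0$, \eqref{eq:corr}, and Step 3:
\[
2\eps\sigma+\frac12\ \ge\ \frac1U\sum_{i=1}^U\E\left[\widehat G_i\,e^{MG_i-M^2/2}\right]\ \ge\ \frac M{20}-\sum_{\ell\ge2}\frac{M^\ell}{\sqrt{\ell!}}\min\{\ell,W\}^{-c_0d}.
\]
The terms with $\ell<\sqrt d$ add up to at most $d^{\sqrt d+1}2^{-c_0d}$, which is at most $1$ for large $d$. For $\ell\ge\sqrt d$, we have $\min\{\ell,W\}\ge\sqrt W$ because $W\le d$. By the Cauchy--Schwarz inequality, these terms add up to at most
\[
W^{-c_0d/2}\left(\sum_{\ell\ge0}\frac{(2M^2)^\ell}{\ell!}\right)^{1/2}\left(\sum_{\ell\ge0}2^{-\ell}\right)^{1/2}=\sqrt2\,W^{-c_0d/2}e^{M^2}=\sqrt2.
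\]
Since $\eps\sigma\le\alpha N+1$, we obtain $2\alpha N\ge M/20-5$. For large $d$ this gives $\alpha N\ge M/80$, as required.
\end{proof}

Theorems~\ref{thm:ball} and~\ref{thm:balllower} together prove~\eqref{eq:rate}. Theorems~\ref{thm:Rd}, \ref{thm:balllower}, and~\ref{thm:Rdlower} prove~\eqref{eq:rateRd}.

\paragraph{Note on the Remaining Logarithm.} The proof of Theorem~\ref{thm:Rdlower} places records at every point of a grid of size $W^d$. This is why it gives the full factor $\sqrt{\log d}$ only for $N\ge d^{\Omega(d)}$. We do not know whether that factor is needed on $\R^d$ when $N$ is a large polynomial in $d$. The proof also uses the product form of the kernel. For the exponential kernel on $\R^d$, Theorems~\ref{thm:Rd} and~\ref{thm:balllower} determine the error only up to a factor $O(\sqrt{\log2d})$.

\end{document}
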